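# A SHORT PROOF THAT ECHENIQUE'S ALGORITHM FINDS ALL PURE EQUILIBRIA IN FINITE GAMES OF STRATEGIC COMPLEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short, self-contained proof that Echenique's algorithm finds exactly the pure-strategy Nash equilibria of a finite game with strategic complementarities. The proof identifies the profiles that the algorithm visits: they are the profiles below the largest equilibrium at which no player gains by raising her strategy.

*JEL Classification.* C63, C72.

## 1. Introduction

This note gives a short proof of Theorem 7 in Echenique (2004), which says that his algorithm lists exactly the pure-strategy equilibria of any finite game with strategic complementarities (GSC).[^1]

In a GSC, iterating best responses from the bottom or the top of the strategy space leads to the smallest or the largest equilibrium (Topkis, 1979; Vives, 1990). Echenique reaches the equilibria in between by restarting the iteration in games whose strategies are bounded from below.

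His proof follows the algorithm's states, which are sets of profiles, through a changing family of restricted games. Termination is proved with a family of maps that select one profile from each state. A separate induction shows that no equilibrium is missed. The argument also uses four lemmas, two of them quoted from the literature.

I work instead with one fixed set: the set $U$ of profiles at which no player gains by raising her strategy. A restart from $x$ returns the least element of $U$ above $x$. This has three advantages:

1. Termination and exhaustiveness of the search both follow from one property, (3) below. The selection maps disappear.
2. No outside result is needed. The assumptions on payoffs are used once, in Lemma 1. Strategy sets may be any finite lattices, and ties in payoffs are allowed.
3. The conclusion is more precise. It says exactly which profiles the algorithm visits, and it gives the number of rounds.

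Several ingredients are old. Lemma 1 is the argument of Milgrom and Shannon (1994, Theorem 4). Lemma 2 is Topkis's iteration, with the iterates compared to all of $U$ and not only to equilibria. The idea of taking one step toward a target equilibrium, and the reason the final test suffices, are Echenique's.

The closest later work is Müller (2023, Sections 4.1 and 4.3). He reads Echenique's algorithm as a breadth-first search through the fixed points of an auxiliary monotone map, followed by a filter, and he proves a depth-first variant correct. My proof takes the same view. Müller's correctness proof does not treat restricted games, Echenique's stopping rule, or his abbreviated test. The set $U$ is what makes the reading exact (see Section 5.2). Searches of this kind are also standard for listing closed sets (Lindig, 2000). For two-action games with unique best responses, Neary (2026, Proposition 1) shows that upward adjustment is a closure operator, which corresponds to Lemma 2(a) in that case.

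Section 2 sets up the model and proves two lemmas. Section 3 gives the idea of the proof, and Section 4 states the algorithm and proves the theorem. Section 5 has two examples.

[^1]: Statement numbers and comparisons refer to the text of March 15, 2004. The paper was published as Echenique (2007); I have not compared the two versions.

## 2. Preliminary Definitions and Results

### 2.1. Notation

There are $n$ players. Player $i$ has a nonempty finite lattice of strategies $S_i$ and a payoff function $u_i:S\to\mathbf R$, where $S=\prod_i S_i$ carries the product order. "Above" and "below" are meant weakly.

A profile $x$ *covers* $s$ if $s<x$ and no profile lies strictly between them. If $s<t$, then some cover of $s$ is below $t$: take a minimal $x$ with $s<x\le t$. On Echenique's grids $S_i=\{1,\dots,K_i\}^{d_i}$, the covers of $s$ are the profiles obtained by adding $1$ to a single coordinate.

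For $x,s\in S$, let
$$\beta_i^x(s)=\operatorname*{argmax}_{a\in S_i,\ a\ge x_i}u_i(a,s_{-i}),\qquad \beta^x(s)=\prod_i\beta_i^x(s).$$
These are the best responses when nobody may play a strategy that is not above her part of $x$. The unrestricted best responses are $\beta=\beta^{\min S}$. Put
$$\mathcal E=\{s: s\in\beta(s)\},\qquad U=\{s: s\in\beta^s(s)\}.$$
Thus $\mathcal E$ is the set of pure Nash equilibria, and $U$ is the set of profiles at which no player gains by switching to a larger strategy. Clearly $\mathcal E\subseteq U$.

### 2.2. The model

The game is a *finite GSC* if the following hold for all players $i$, strategies $a,b\in S_i$, and profiles $s\le t$. Each implication must also hold with both payoff inequalities strict.

- *Quasi-supermodularity:* $u_i(a,s_{-i})\ge u_i(a\wedge b,s_{-i})$ implies $u_i(a\vee b,s_{-i})\ge u_i(b,s_{-i})$.
- *Single crossing:* for $a\ge b$, $u_i(a,s_{-i})\ge u_i(b,s_{-i})$ implies $u_i(a,t_{-i})\ge u_i(b,t_{-i})$.

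From now on the game is a finite GSC. Applying the first condition, and then the second to the pair $a\vee b\ge b$, gives for all $s\le t$
$$u_i(a,s_{-i})\ge u_i(a\wedge b,s_{-i})\ \Longrightarrow\ u_i(a\vee b,t_{-i})\ge u_i(b,t_{-i}),\tag{1}$$
and likewise with both inequalities strict.

### 2.3. Auxiliary results

**Lemma 1.** *Each set $\beta^x(s)$ has a least and a greatest element. If $x\le y$ and $s\le t$, then*
$$\min\beta^x(s)\le b\quad\text{for all } b\in\beta^y(t),\qquad a\le\max\beta^y(t)\quad\text{for all } a\in\beta^x(s).\tag{2}$$

*Proof.* Take $a\in\beta^x(s)$, $b\in\beta^y(t)$, and a player $i$. Since $a_i\wedge b_i\ge x_i$ and $a_i\vee b_i\ge y_i$, optimality gives
$$u_i(a_i,s_{-i})\ge u_i(a_i\wedge b_i,s_{-i}),\qquad u_i(b_i,t_{-i})\ge u_i(a_i\vee b_i,t_{-i}).$$
By (1), the second inequality is an equality. By the strict form of (1), so is the first. Hence $a\wedge b\in\beta^x(s)$ and $a\vee b\in\beta^y(t)$.

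The case $x=y$, $s=t$ shows that the finite nonempty set $\beta^x(s)$ is closed under $\wedge$ and $\vee$, so it has a least and a greatest element. Then (2) follows from $\min\beta^x(s)\le a\wedge b\le b$ and $a\le a\vee b\le\max\beta^y(t)$. $\square$

**Algorithm 1** (best-response iteration). Each procedure stops when the profile no longer changes.

- $T^r(x)$ starts at $x$ and iterates $s\mapsto\min\beta^x(s)$.
- $\overline T$ starts at $\max S$ and iterates $s\mapsto\max\beta(s)$.

**Lemma 2.**

(a) *$T^r(x)$ stops at a profile $c(x)$ with $c(x)\in\beta^x(c(x))$, and $c(x)$ is the least element of $U$ above $x$. In particular, $\underline s=c(\min S)$ is an equilibrium and is the least element of $U$.*

(b) *$\overline T$ stops at the greatest equilibrium, $\overline s$.*

*Proof.* (a) The map $f(s)=\min\beta^x(s)$ is increasing by (2), and $x\le f(x)$. So the iterates rise and stop at a fixed point $c(x)\in\beta^x(c(x))$. There no player $i$ gains from a strategy above $x_i$. As $c(x)\ge x$, it follows that $c(x)\in U$.

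Now let $t\in U$ with $t\ge x$. Since $t\in\beta^t(t)$, (2) with $y=b=t$ shows that $s\le t$ implies $f(s)\le t$. All iterates therefore stay below $t$, and $c(x)\le t$.

(b) The map $g(t)=\max\beta(t)$ is increasing by (2). So its iterates from $\max S$ fall and stop at an equilibrium. For any $e\in\mathcal E$ we have $e\in\beta(e)$, so by (2), $e\le t$ implies $e\le g(t)$. All iterates therefore stay above $e$. $\square$

## 3. How the proof works

The algorithm does two things. It *searches*, by moving from a profile to one of its covers $x$ and then to $c(x)$. It also *tests* each profile that it reaches. The tests have no effect on the search, so the two can be studied separately.

By Lemma 2, the search takes one step up and then rounds up to the nearest element of $U$. It therefore never leaves $U$. And a step toward any $t\in U$ cannot overshoot $t$. So the search reaches everything in $U$ below $\overline s$, which includes all the equilibria.

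The test looks at only some deviations. That is enough, because each player's greatest best response is either among those deviations or has already been considered by $T^r(x)$.

## 4. The Algorithm

**Algorithm 2** (Echenique). Compute $\underline s$ by $T^r(\min S)$ and $\overline s$ by $\overline T$. Initialize the list $\hat{\mathcal E}=\{\underline s,\overline s\}$ and the state $\mathcal M=\{\underline s\}$. As long as $\mathcal M\ne\{\overline s\}$, perform the following round.

*Round.* Set $\mathcal M'=\emptyset$. For each $s\in\mathcal M$ and each cover $x$ of $s$ with $x\le\overline s$:

1. Choose a maximal element $s^*$ of $\{e\in\hat{\mathcal E}:e\le x\}$.
2. Compute $\hat s=c(x)$ by $T^r(x)$.
3. Put $\hat s$ in $\hat{\mathcal E}$, unless some player $j$ gains at $\hat s$ by switching to a strategy that is above $s^*_j$ but not above $x_j$.
4. Put $\hat s$ in $\mathcal M'$.

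Then replace $\mathcal M$ by $\mathcal M'$.

Step 1 is always possible, because $\underline s\in\hat{\mathcal E}$ and $\underline s\le s<x$. Let
$$V=\{s\in U: s\le\overline s\}.$$

**Theorem 3.** *In every finite GSC, Algorithm 2 stops, and it stops with $\hat{\mathcal E}=\mathcal E$. The profiles that appear in its states are exactly the elements of $V$.*

*Proof.* By Lemma 2, $V$ contains $\mathcal E$, its least element is $\underline s$, and its greatest element is $\overline s$.

**Step "search."** For each $s\in V$ and each cover $x\le\overline s$ of $s$, draw an arrow $s\to c(x)$. Since $\overline s\in U$, Lemma 2(a) gives $s<c(x)\le\overline s$. So arrows lead strictly upward and stay in $V$. Moreover,
$$\text{if } s<t \text{ in } V,\text{ then there is an arrow } s\to s' \text{ with } s'\le t.\tag{3}$$
Indeed, take a cover $x\le t$ of $s$. Then $c(x)\le t$ by Lemma 2(a).

The state after $k$ rounds is the set of endpoints of the $k$-arrow paths from $\underline s$. Let $m$ be the largest number of arrows in a path from $\underline s$. By (3), a path that has not reached $\overline s$ can be extended, so every $m$-arrow path ends at $\overline s$. For $k<m$, the first $k$ arrows of such a path end strictly below $\overline s$. Hence the state first equals $\{\overline s\}$ after round $m$. The algorithm stops then, having followed every path from $\underline s$.

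Given $t\in V$, repeated use of (3) yields a path from $\underline s$ that stays below $t$ and ends at $t$. So the profiles that appear in the states are exactly those of $V$.

**Step "test."** An equilibrium other than $\underline s$ lies in $V$, so it occurs as $\hat s$ in some round. It passes step 3, since it admits no profitable deviation. Thus $\mathcal E\subseteq\hat{\mathcal E}$ at the end.

Conversely, $\hat{\mathcal E}\subseteq\mathcal E$ at the start. Suppose this still holds just before $\hat s=c(x)$ passes step 3, and let $z=\max\beta(\hat s)$. As $s^*\in\beta(s^*)$ and $s^*\le x\le\hat s$, (2) gives $s^*\le z$.

Fix a player $j$. If $z_j\ge x_j$, she does not gain by switching to $z_j$, because $\hat s\in\beta^x(\hat s)$. Otherwise she does not gain because step 3 checked $z_j$. So $\hat s_j$ is as good as the best response $z_j$. Hence $\hat s\in\mathcal E$, and the inclusion $\hat{\mathcal E}\subseteq\mathcal E$ is preserved. $\square$

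*Remark 4.* The number of rounds $m$ is the largest $k$ for which $V$ contains a chain $s^0<\dots<s^k$. Every path is such a chain. Conversely, a longest chain starts at $\underline s$ and has no element of $V$ strictly between consecutive terms, so by (3) it is a path.

*Remark 5.* The theorem also holds if, in Algorithm 1, the players update in turn until none of them moves. Suppose $s\le f(s)$, and let $s'$ result from one player's update. Then $s\le s'\le f(s)\le f(s')$. So the iterates from $x$ rise, stay below the fixed point $c(x)$, and stop at a fixed point of $f$. That point is in $U$ and above $x$, so it is $c(x)$. In the same way, the iterates of $\overline T$ fall, stay above $\overline s$, and stop at an equilibrium, which must be $\overline s$.

## 5. Examples

### 5.1. Example 1

Two players choose from $\{1,2,3\}$. Player $i$ receives $s_i$ if her opponent plays $3$, and $-s_i$ otherwise. This is a GSC with $\mathcal E=\{(1,1),(3,3)\}$. Raising one's strategy pays only against $3$, so
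$$V=\{(1,1),(1,2),(2,1),(2,2),(3,3)\}.$$
The successive states are
$$\{(1,1)\},\qquad\{(1,2),(2,1)\},\qquad\{(2,2),(3,3)\},\qquad\{(3,3)\}.$$
Their union is $V$, and the three rounds match the chain $(1,1)<(1,2)<(2,2)<(3,3)$. The test rejects $(1,2)$, $(2,1)$ and $(2,2)$.

### 5.2. Example 2

Müller associates with a monotone map $h$ the map $s\mapsto s\vee h(s)$. With $h=\min\beta$, the fixed points of this map need not be the profiles that Algorithm 2 visits.

Let a single player receive $1,0,1$ from the strategies $1,2,3$. Then $\min\beta(s)=1$ for all $s$, so $s\mapsto s\vee\min\beta(s)$ fixes all three strategies. But $V=\{1,3\}$, and the algorithm moves from the state $\{1\}$ directly to the state $\{3\}$.
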